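# SHARP CONVERGENCE RATES OF THE LAGRANGE MULTIPLIER METHOD FOR A PLANE SEMICOERCIVE CONTACT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified (augmented) Lagrangian method with a fixed parameter is studied for the frictionless semicoercive contact problem in a convex polygon with Lipschitz elastic moduli. If the initial multiplier lies in $H^{1/2}$ and the solution in $H^{1+\gamma}$, $1/2<\gamma<1$, then the $k$th displacement has error $O(k^{-\gamma})$ in $H^1$ and the $k$th multiplier has error $O(k^{1/2-\gamma})$ in $L_2$. Neither exponent can be increased. For $\gamma=1$ the bounds hold up to a factor $\log k$. They hold for $1\le\gamma<3/2$, without this factor, if the body leaves the support at both ends of the contact segment and the initial multiplier lies in $H^1$.

*Key words and phrases.* Modified Lagrangian functional, duality method, semicoercive contact problem, rate of convergence.

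## Introduction

Modified Lagrangian functionals make duality methods applicable to contact problems in which the body can move rigidly [15]. For a plane problem of this kind with a solution in $H^2$, Namm and Woo [8] proved that the method converges with respect to the energy functional. They also stated that a proximally regularized version converges to a saddle point if the auxiliary solutions are bounded in $H^2$. No rate is given there. Other convergence results, some of which need no multiplier, are in [1, 7, 12, 13].

The method is a proximal point algorithm for the dual problem [10]. When a saddle point exists, Güler's estimate [4] therefore gives the order $k^{-1/2}$ for the strains, but no order for the multipliers in $L_2$. Lower orders in the absence of a saddle point are treated abstractly in [3]. To our knowledge, no higher order was available for the contact problem. Higher orders are known for linear equations, by spectral theory [5], and for Bregman iterated regularization under higher source conditions [11]. The closest result in contact mechanics is due to Chouly and Hild [2]: the penalty method with parameter $r\to\infty$ has error $O(r^{-\gamma})$ for solutions in $H^{1+\gamma}$, $1/2<\gamma\le1$.

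We keep $r$ fixed, use no regularization and assume nothing about the iterates. The body is a convex polygon with Lipschitz moduli. Our main result, Theorem 6, bounds the error in terms of the initial multiplier and the concentration of energy and load at the two ends of the contact segment. Theorems 7 and 8 give the orders listed in the abstract. Section 3 contains lower bounds. It also shows that for merely bounded moduli, as in [8], no order above $1/2$ holds in general, even for an affine solution.

The proof estimates the modulus of continuity of the multipliers together with the error. It uses Nirenberg's difference quotients [9] inside the contact segment and Widman's hole filling [14] at its ends. The two estimates close because the multipliers are nonnegative and a point in the plane has zero capacity.

## 1. Semicoercive contact problem for an elastic polygon

Let $\Omega$ be a bounded convex polygon with boundary $\Gamma$. Let $\Gamma_O$ and $\Gamma_K$ be nonempty open segments on two nonparallel sides, and let $\Gamma_P$ be the rest of $\Gamma$. We choose coordinates $(x,y)$ such that $\Omega\subset\{y>0\}$ and $\Gamma_K=(0,1)\times\{0\}$, and identify $\Gamma_K$ with $(0,1)$.

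The strain $\varepsilon(v)$ is the symmetric part of $\nabla v$, and $\sigma_{ij}(v)=c_{ijpm}\varepsilon_{pm}(v)$. The moduli $c_{ijpm}=c_{jipm}=c_{pmij}$ are Lipschitz in $\Omega$ and uniformly positive definite on symmetric matrices. The subscripts $n$ and $t$ denote outward normal and tangential components. Given $F\in[L_2(\Omega)]^2$ and $T\in[L_2(\Gamma_P)]^2$, the contact problem reads

$$
\begin{aligned}
&-\operatorname{div}\sigma(u)=F\ \text{ in }\Omega,\qquad \sigma(u)n=T\ \text{ on }\Gamma_P,\qquad u_n=0,\ \sigma_t(u)=0\ \text{ on }\Gamma_O,\\
&u_n\le0,\quad\sigma_n(u)\le0,\quad u_n\sigma_n(u)=0,\quad\sigma_t(u)=0\ \text{ on }\Gamma_K .
\end{aligned}
$$

Put $W=\{v\in[H^1(\Omega)]^2:v_n=0\text{ on }\Gamma_O\}$, $K=\{v\in W:v_n\le0\text{ on }\Gamma_K\}$, and

$$a(u,v)=\int_\Omega\sigma(u):\varepsilon(v)\,d\Omega,\qquad L(v)=\int_\Omega F\cdot v\,d\Omega+\int_{\Gamma_P}T\cdot v\,d\Gamma .$$

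The variational form of the problem is

$$J(v)=\tfrac12a(v,v)-L(v)\to\min,\qquad v\in K.\tag{1}$$

From now on $v_n$ is the normal trace on $\Gamma_K$. We write $\|\cdot\|_G$ for the norm of $L_2(G)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\Gamma_K)$. Let $V=H^{1/2}(\Gamma_K)$, and let $\|\cdot\|_*$ be the norm of its dual $V^*$. The notation $X\lesssim Y$ means $X\le CY$. Constants may depend on the fixed data of the problem and of the method, but not on iteration numbers or on the variable parameters of an estimate.

The rigid displacements in $W$ are the multiples of the constant vector $\rho$ parallel to $\Gamma_O$ with $\rho_n=1$. By Korn's inequality, every $v\in W$ can be written as

$$v=\tilde v+\alpha\rho,\qquad\alpha\in\mathbb R,\qquad\|\tilde v\|_{H^1}^2\lesssim a(v,v).\tag{2}$$

As in [6, 8], we assume the solvability condition $m:=L(\rho)>0$. On $K$ we have $\alpha\le C\|\tilde v\|_{H^1}$, so $J$ is coercive on $K$ and (1) has a solution $u$. Two solutions differ by a multiple of $\rho$, so $m\ne0$ gives uniqueness. We denote the gap by $w=-u_n\ge0$.

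If $\hat\psi\in H^1(\Omega)$ extends $\psi\in V$, then $\hat\psi\rho\in W$ and $(\hat\psi\rho)_n=\psi$. Hence the optimality condition for (1) defines a contact pressure $\lambda\in V^*$ with

$$a(u,v)=L(v)-\langle\lambda,v_n\rangle\quad\forall v\in W,\qquad\lambda\ge0,\qquad\langle\lambda,w\rangle=0.\tag{3}$$

It belongs to the set $\Lambda=\{\mu\in V^*:\mu\ge0,\ \langle\mu,1\rangle=m\}$, whose elements are measures on $[0,1]$. For $\mu\in\Lambda$ the equation

$$a(U_\mu,v)=L(v)-\langle\mu,v_n\rangle\quad\forall v\in W\tag{4}$$

determines $U_\mu\in W$ up to a multiple of $\rho$. Define $E(\mu)\ge0$ by

$$E(\mu)^2=\tfrac12a(U_\mu-u,U_\mu-u)+\langle\mu,w\rangle .$$

Then $E(\lambda)=0$, and (2)–(4) give

$$\|\mu-\lambda\|_*\lesssim\|\nabla(U_\mu-u)\|_\Omega\lesssim\min\{\|\mu-\lambda\|_*,E(\mu)\}.\tag{5}$$

Let $\delta$ be the distance to the set consisting of the ends $P_0=(0,0)$ and $P_1=(1,0)$. Denote by $\Omega_R$, $\Gamma_{P,R}$ and $I_R$ the parts of $\Omega$, $\Gamma_P$ and $\overline{\Gamma}_K$ where $\delta<R$. Finally, put

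$$D_sf(x,y)=f(x+s,y)-f(x,y),\qquad\omega(\psi,h)=\sup_{0<s\le h,\ s<1}\|D_s\psi\|_{(0,1-s)} .$$

## 2. The duality method and its rate of convergence

Fix $r>0$ and $l^0\in L_2(\Gamma_K)$. The modified Lagrangian functional is

$$M(v,l)=J(v)+\frac1{2r}\int_{\Gamma_K}\Big(\big((l+rv_n)^+\big)^2-l^2\Big)d\Gamma,$$

and the method of [8] is

$$u^k\in\operatorname*{argmin}_{v\in W}M(v,l^{k-1}),\qquad l^k=(l^{k-1}+ru_n^k)^+,\qquad k=1,2,\dots\tag{6}$$

In the notation (2), $M(v,l)\ge c\|\tilde v\|_{H^1}^2+m|\alpha|-C(l)$, so the minimum is attained. The Euler equation shows that $l^k\in\Lambda$ and that $u^k$ solves (4) with $\mu=l^k$. Put $E_k=E(l^k)$.

**Definition 1.** A function $\varphi:(0,\infty)\to(0,\infty)$ is called a *majorant* if $\varphi(h)$ is nondecreasing, $\varphi(h)/h$ is nonincreasing, and for some $g\in[C^2(\overline\Omega)]^2$

$$h\left\|\frac{\nabla(u-g)}{\delta+h}\right\|_\Omega+h^{1/2}\|T\|_{\Gamma_{P,h}}+h^{1/2}\omega(l^0,h)\le\varphi(h),\qquad0<h\le1.\tag{7}$$

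The left side of (7) is bounded and tends to zero with $h$. Thus a majorant with $\varphi(0+)=0$ always exists. We fix $\varphi$ and $g$ and count them among the data. Note that $\varphi(Bh)\le B\varphi(h)$ for $B\ge1$, and that $h+\|\nabla u\|_{\Omega_h}\lesssim\varphi(h)$ for $h\le1$.

The first two inequalities below are the proximal point estimates of [4] in the present notation. The third controls the rigid displacement.

**Theorem 1.** *The sequence $E_k$ is nonincreasing. For $\mu\in\Lambda\cap L_2(\Gamma_K)$,*

$$2r\big(E_k^2-E(\mu)^2\big)\le\|l^{k-1}-\mu\|^2-\|l^k-\mu\|^2-\|l^k-l^{k-1}\|^2,\qquad k\ge1,\tag{8}$$

$$E_k^2\le E(\mu)^2+\frac{\|l^j-\mu\|^2}{2r(k-j)},\qquad k>j\ge1.\tag{9}$$

*Moreover,*

$$\|u^k-u\|_{H^1}\lesssim E_{\lceil k/2\rceil},\qquad k\ge2.\tag{10}$$

**Proof.** Expanding the quadratic form and using (4), we get $E_k^2-E(\mu)^2\le(\mu-l^k,u_n^k)$. Since $l^k$ is a projection onto the nonnegative cone,

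$$r(\mu-l^k,u_n^k)\le(\mu-l^k,l^k-l^{k-1}).$$

This proves (8). Put $\Delta_k=l^k-l^{k-1}$. For $k\ge2$ the choice $\mu=l^{k-1}$ gives $\|\Delta_k\|^2\le r(E_{k-1}^2-E_k^2)$. Hence $E_k$ is nonincreasing and $\|l^k\|\lesssim k^{1/2}$. Summation of (8) now gives (9).

We shall use the elementary inequality

$$(p^+-q^+)^2\le(p^+-q^+)(p-q),\qquad p,q\in\mathbb R.\tag{11}$$

It gives $\|\Delta_{k+1}\|^2\le(\Delta_{k+1},\Delta_k)-r\,a(u^{k+1}-u^k,u^{k+1}-u^k)$. So $\|\Delta_k\|$ is nonincreasing, and therefore $\|\Delta_k\|\lesssim k^{-1/2}E_{\lceil k/2\rceil}$.

Write $u^k-u=\tilde z+\alpha\rho$ as in (2). Since $r(l^k,u_n^k)=(l^k,\Delta_k)$,

$$\alpha m=r^{-1}(l^k,\Delta_k)+(l^k,w)-(l^k,\tilde z_n).$$

The first term is $O(E_{\lceil k/2\rceil})$, and the second lies in $[0,E_k^2]$. The third is $O(E_k)$, because $\|l^k\|_*$ is bounded by (5). This proves (10). □

**Theorem 2.** *Let $\mu\in\Lambda$ and $B\ge2$, and let $BR$ be small. Then*

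$$\mu(I_R)\lesssim(\log B)^{-1/2}E(\mu)+B\varphi(R).$$

**Proof.** Let $\chi=\min\{1,(\log(BR/\delta))^+/\log B\}$, so that $\|\nabla\chi\|_\Omega^2\lesssim1/\log B$. By positivity and (4),

$$\mu(I_R)\le\langle\mu,\chi\rangle=L(\chi\rho)-a(u,\chi\rho)-a(U_\mu-u,\chi\rho).$$

The first two terms are $O(\varphi(BR))$, and the last is $O((\log B)^{-1/2}E(\mu))$. □

Next we estimate tangential differences away from the ends. Put $d(x)=\min(x,1-x)$. Choose $b>0$ so that $\{0<x<1,\ 0<y\le2b\,d(x)\}\subset\Omega$. Let $\vartheta(t)=\min\{1,(2t-1)^+\}$ and

$$\eta_R(x,y)=\vartheta\Big(\frac{d(x)}R\Big)\Big(1-\vartheta\Big(\frac y{b\,d(x)}\Big)\Big),\qquad0<x<1,\ y\ge0,$$

with $\eta_R=0$ for other $x$. Then $\eta_R=1$ on $\Gamma_K\setminus I_R$ and $|\nabla\eta_R|\lesssim(\delta+R)^{-1}$. Horizontal shifts of $\operatorname{supp}\eta_R$ by at most $R/4$ stay in $\Omega\cup\Gamma_K$. Products with $\eta_R$ are extended by zero.

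**Theorem 3.** *There is $c>0$ such that, for $\mu\in\Lambda$, $U=U_\mu$, small $R$ and $|s|\le R/4$,*

$$\langle\mu,D_{-s}(\eta_R^2D_sU_n)\rangle+c\|\eta_RD_s\sigma(U-g)\|_\Omega^2\le C\frac{s^2}{R^2}\big(\varphi(R)+E(\mu)\big)^2 .$$

**Proof.** Write $\eta=\eta_R$. For any $f\in[H^1(\Omega)]^2$ put

$$q=\eta D_sf,\qquad v=D_{-s}(\eta^2D_sf),\qquad\Theta=|s|\,\|\nabla f/(\delta+R)\|_\Omega .$$

The fields $q$ and $v$ vanish near $\Gamma\setminus\Gamma_K$, so they belong to $W$. Moving the difference onto the stress gives

$$a(f,v)=\int_\Omega\eta D_s\sigma(f):(\nabla q+D_sf\otimes\nabla\eta)\,d\Omega .$$

Here $\|D_sf\otimes\nabla\eta\|_\Omega\lesssim\Theta$. As the moduli are Lipschitz, we also have $\|\eta D_s\sigma(f)-\sigma(q)\|_\Omega\lesssim\Theta$. By (2) and Young's inequality,

$$a(f,v)\ge c\|\nabla q\|_\Omega^2-C\Theta^2 .\tag{12}$$

Now take $f=U-g$. Then $\Theta+|s|\lesssim(|s|/R)(\varphi(R)+E(\mu))$. Since $v$ vanishes on $\Gamma_P$ and $\sigma(g)$ is Lipschitz,

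$$|L(v)|+|a(g,v)|\lesssim|s|\,\|\nabla(\eta^2D_sf)\|_\Omega\lesssim|s|\big(\|\nabla q\|_\Omega+\Theta\big).$$

The identity $\langle\mu,v_n\rangle=L(v)-a(g,v)-a(f,v)$ therefore proves the assertion with $(U-g)_n$ in place of $U_n$. The remaining term is bounded by Theorem 2 with $B=2$:

$$|\langle\mu,D_{-s}(\eta^2D_sg_n)\rangle|\lesssim s^2\big(m+R^{-1}\mu(I_{2R})\big)\lesssim\frac{s^2}{R^2}\big(\varphi(R)+E(\mu)\big)^2.\qquad\square$$

Near the ends, translations are not admissible. We use a weaker estimate there.

**Theorem 4.** *There is $\kappa\in(0,1/3)$, depending only on the geometry and the moduli, such that for $\mu\in\Lambda\cap L_2(\Gamma_K)$, $U=U_\mu$, small $R$ and $0<s\le R/4$,*

$$\|D_sU_n\|_{I_R\cap(0,1-s)}\lesssim s^{1/2}\Big(\frac sR\Big)^\kappa\Big(\varphi(R)+E(\mu)+R^{1/3}\|\mu\|_{L_{3/2}(I_{3R})}\Big).$$

**Proof.** We treat $P_0$; the argument at $P_1$ is the same. In suitable oblique coordinates $(\xi,y)$, $\xi=x-b_0y$, the domain coincides near $P_0$ with $\{y>0\}$ or with $\{\xi>0,\ y>0\}$. In the second case the side $\xi=0$ lies locally either in $\Gamma_O$ or in $\Gamma_P$. Put

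$$G_t=\Omega\cap\{|\xi|<R+t,\ y<t\},\qquad N(t)=\|\nabla U\|_{G_t},\qquad H(t)=\|\nabla U\|_{G_{2t}\setminus G_t}.$$

Let $0<t\le R$. Take $\zeta(\xi)$ equal to $1$ for $|\xi|\le R+t$, equal to $0$ for $|\xi|\ge R+2t$, and linear in between. Define

$$v(\xi,y)=\zeta(\xi)\big(U(\xi,y)-U(\xi,2t-y)\big)\ \text{ for }y<t,\qquad v=0\ \text{ for }y\ge t .$$

The reflection preserves the side $\xi=0$, so $v\in W$. Where $\zeta'\ne0$, the segments $\{\xi\}\times(0,2t)$ lie in $G_{2t}\setminus G_t$. Integrating along them to bound the term with $\zeta'$, we obtain

$$\|\nabla v-\mathbf 1_{G_t}\nabla U\|_\Omega\lesssim H(t),\qquad\|\nabla v\|_\Omega\lesssim N(2t).$$

Also $\|v\|_\Omega\lesssim t\|\nabla v\|_\Omega$. The $W^{1,1}$ trace inequality for $|v|^3$ and Ladyzhenskaya's inequality give

$$\|v\|_{L_3(\Gamma)}^3\lesssim\|v\|_{L_4(\Omega)}^2\|v\|_{H^1}\lesssim\|v\|_\Omega\|v\|_{H^1}^2\lesssim t\|\nabla v\|_\Omega^3 .$$

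Substitution of $v$ into (4) now yields

$$\|\varepsilon(U)\|_{G_t}^2\lesssim N(2t)\big(H(t)+t^{1/3}Z\big),$$

where $Z=\|\mu\|_{L_{3/2}(I_{3R})}+\|T\|_{L_{3/2}(\Gamma_{P,CR})}+R^{2/3}\|F\|_\Omega$.

Cover $\Omega\cap\{|\xi|<R+t,\ y<2t\}$, with bounded overlap, by translates of the cell $(0,t)\times(0,2t)$ contained in it. On each cell, Korn's inequality bounds the distance from $\nabla U$ to a constant matrix by the norm of $\varepsilon(U)$, uniformly in $t$. The constant matrix can be estimated on the upper half of the cell. Hence $N(t)^2\lesssim\|\varepsilon(U)\|_{G_t}^2+H(t)^2$.

Since $N(2t)^2=N(t)^2+H(t)^2$, it follows that $N(2t)^2\le C_0(H(t)^2+t^{2/3}Z^2)$, where $C_0>1$ does not depend on the loads. Equivalently,

$$N(t)^2\le(1-C_0^{-1})N(2t)^2+t^{2/3}Z^2 .$$

Choose $\kappa\in(0,1/3)$ with $4^{-\kappa}>1-C_0^{-1}$. Iteration gives

$$N(s)\lesssim(s/R)^\kappa\big(N(2R)+R^{1/3}Z\big).$$

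Here $N(2R)\lesssim\varphi(R)+E(\mu)$. By Hölder's inequality, the loads contribute $O(\varphi(R))$ to $R^{1/3}Z$. Finally, the trace and Poincaré inequalities on translates of the cell $(0,2s)\times(0,s)$ give $\|D_sU\|_{(0,R)}\lesssim s^{1/2}N(s)$. □

We need a comparison element for (9). For $\psi\in L_2(0,1)$, let $Q_h\psi$ be the convolution of the even $2$-periodic extension of $\psi$ with $q_h(s)=h^{-1}q(s/h)$. Here $q\in C_0^\infty(-1,1)$ is even and nonnegative, with integral one. The operator $Q_h$ is symmetric and positive, and it preserves constants. It is diagonal in the cosine basis and extends to $V^*$. Its kernel is $O(1/h)$ and vanishes for $|x-x'|>h$. Hence $Q_h\Lambda\subset\Lambda\cap L_2(\Gamma_K)$ and

$$\|\psi-Q_h\psi\|\lesssim\omega(\psi,h),\qquad\|Q_h\mu\|\lesssim h^{-1/2}\|\mu\|_* .\tag{13}$$

**Theorem 5.** *For small $h$, $E(Q_h\lambda)\lesssim\varphi(h)$.*

**Proof.** Let $\eta=\eta_{4h}$, $|s|\le h$ and $f=u-g$. By (3), $\langle\lambda,\zeta w\rangle=0$ for every nonnegative Lipschitz $\zeta$. Therefore

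$$\langle\lambda,D_{-s}(\eta^2D_su_n)\rangle=\langle\lambda,\eta^2w(\cdot+s)+(\eta^2w)(\cdot-s)\rangle\ge\langle\lambda,\eta^2D_sw\rangle\ge0 .$$

Theorem 3 with $\mu=\lambda$ gives

$$\langle\lambda,\eta^2D_sw\rangle\lesssim\varphi(h)^2,\qquad\|\eta D_s\sigma(f)\|_\Omega\lesssim\varphi(h).\tag{14}$$

For $\psi\in V$ with an extension $\hat\psi\in H^1(\Omega)$, write

$$Q_h\psi-\psi=\int q_h(s)\,\eta^2D_s\psi\,ds+\psi_0,\qquad\psi_0=(1-\eta^2)(Q_h\psi-\psi).\tag{15}$$

Near $P_0$ the function $\psi_0$ is supported in $[0,4h]$. It depends only on $\psi|_{(0,5h)}$ and does not change when a constant is added to $\psi$. After dilation by $1/h$, the map $\psi\mapsto\psi_0$ is a fixed bounded operator in $H^{1/2}(0,6)$. The same holds at $P_1$. So $\psi_0$ has an extension $\hat\psi_0$ vanishing outside $\Omega_{6h}$, with $\|\nabla\hat\psi_0\|_\Omega\lesssim\|\nabla\hat\psi\|_{\Omega_{6h}}$. Testing (3) with $\hat\psi_0\rho$ and using the scaled Friedrichs and trace inequalities, we get

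$$|\langle\lambda,\psi_0\rangle|\lesssim\varphi(h)\|\nabla\hat\psi\|_{\Omega_{6h}} .\tag{16}$$

For $\psi=w$ we take $\hat\psi=u_2$. Then (14)–(16) give

$$\langle Q_h\lambda,w\rangle=\langle\lambda,Q_hw-w\rangle\lesssim\varphi(h)^2 .$$

By (5), it remains to show that $\|Q_h\lambda-\lambda\|_*\lesssim\varphi(h)$. Green's formula for $g$ gives $\lambda=\lambda_g+\lambda'$, where $\lambda_g=-\sigma(g)n\cdot\rho$ is Lipschitz and

$$\langle\lambda',\psi\rangle=L'(\hat\psi\rho)-a(f,\hat\psi\rho).$$

The functional $L'$ differs from $L$ by bounded loads in $\Omega$ and on $\Gamma\setminus\Gamma_K$. By (13), $\|Q_h\lambda_g-\lambda_g\|\lesssim h$. The proof of (16) applies to $\lambda'$ as well.

For $v=\eta^2(D_s\hat\psi)\rho$ we have $|L'(v)|\lesssim h\|\nabla\hat\psi\|_\Omega$ and

$$a(f,v)=\int_\Omega\big(\sigma(f)\nabla\eta^2\big)\cdot\rho\,D_s\hat\psi\,d\Omega+\int_\Omega D_{-s}\big(\eta^2\sigma(f)\big):(\rho\otimes\nabla\hat\psi)\,d\Omega .$$

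By (7) and (14),

$$|a(f,v)|\lesssim\Big(h\Big\|\frac{\nabla f}{\delta+h}\Big\|_\Omega+\|\eta D_{-s}\sigma(f)\|_\Omega\Big)\|\nabla\hat\psi\|_\Omega\lesssim\varphi(h)\|\nabla\hat\psi\|_\Omega .$$

Hence (15) gives $|\langle\lambda',Q_h\psi-\psi\rangle|\lesssim\varphi(h)\|\psi\|_V$. □

We can now prove the main result. Write $\varphi_k=\varphi(1/k)$.

**Theorem 6.** *Under the assumptions of Section 1, let $r>0$, $l^0\in L_2(\Gamma_K)$, and let $\varphi$ be a majorant. Then the method (6) satisfies*

$$\|u^k-u\|_{H^1}+\|l^k-\lambda\|_*\le C\varphi(1/k),\qquad k\ge1.\tag{17}$$

*If $\int_0^1\varphi(h)h^{-3/2}dh<\infty$, then $\lambda\in L_2(\Gamma_K)$, the pair $(u,\lambda)$ is a saddle point of $M$, and*

$$\|l^k-\lambda\|\le C\int_0^{1/k}\varphi(h)h^{-3/2}dh.\tag{18}$$

*In all cases, for large $k$ and $0<s\le1/k$,*

$$\omega(l^k,s)\le\omega(l^0,s)+C(sk)^{1/2+\kappa}k^{1/2}\varphi_k.\tag{19}$$

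**Proof.** We repeatedly use the inequality $j\varphi_j\le k\varphi_k$ for $j\le k$.

*Step 1. The error in terms of the modulus of continuity.* Let $S\ge2$, $j=\lceil k/2\rceil$ and $h=S/j$. By (5) and (13),

$$\|l^j-Q_h\lambda\|\lesssim\omega(l^j,h)+h^{-1/2}E_j .$$

For large $k$, (9) and Theorem 5 give

$$E_k\le C\big(\varphi(S/j)+j^{-1/2}\omega(l^j,S/j)+S^{-1/2}E_j\big),$$

with $C$ independent of $S$. Fix $S$ so that $CS^{-1/2}\le1/8$, and put $\omega_k=k^{-1/2}\omega(l^k,S/k)$. After enlarging the last constant to cover small $k$, we have

$$E_k\le\tfrac18E_j+C_1\omega_j+C\varphi_j,\qquad j=\lceil k/2\rceil.\tag{20}$$

We shall prove that $X_k=\max_{1\le j\le k}(E_j+\omega_j)/\varphi_j$ is bounded.

*Step 2. Growth of the modulus of continuity.* Let $A\ge4S$ and $B=\exp(A^2)$. Below, $C$ is independent of $A$, while $C_A$ may depend on it. Put $R_j=A/\max(j,j_0)$, where $j_0=j_0(A)$ is so large that all the radii $4BR_j$ are small.

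Fix $k>j_0$ and $0<s\le S/k$. Then $s\le R_j/4$ for all $j\le k$. Let $Y_j=\|D_sl^j\|_{(0,1-s)}$. By (6) and (11), we have pointwise

$$(D_sl^j)^2\le(D_sl^{j-1})^2+2r\,D_sl^j\,D_su_n^j.\tag{21}$$

Integrate this inequality, splitting the last term by means of $1=\eta_{R_j}^2+(1-\eta_{R_j}^2)$. Theorem 3 applies to the first part and Theorem 4 to the second. We obtain $Y_j^2\le Y_{j-1}^2+\alpha_j^2+\beta_jY_j$, where

$$\alpha_j=C\frac s{R_j}\Pi_j,\qquad\beta_j=Cs^{1/2}\Big(\frac s{R_j}\Big)^\kappa\Pi_j,\qquad\Pi_j=\varphi(R_j)+E_j+R_j^{1/3}\|l^j\|_{L_{3/2}(I_{3R_j})}.$$

Summing up to the index at which $Y_j$, $0\le j\le k$, is largest, and solving the resulting quadratic inequality, we find

$$Y_k\le Y_0+\Big(\sum_{j=1}^k\alpha_j^2\Big)^{1/2}+\sum_{j=1}^k\beta_j.\tag{22}$$

*Step 3. The contribution of the ends.* Let $j_0\le j\le k$ and $p_j=\varphi_j^{-1}\|l^j\|_{L_1(I_{4R_j})}$. Since $l^j\ge0$ and $\log B=A^2$, Theorem 2 gives

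$$Ap_j\le CX_k+C_A .$$

By (13) and the bounds on the kernel of $Q_{1/j}$,

$$\|l^j\|_{I_{3R_j}}\le\|l^j-Q_{1/j}l^j\|+\|Q_{1/j}l^j\|_{I_{3R_j}}\le Cj^{1/2}\varphi_j(X_k+p_j).$$

Interpolation between $L_1$ and $L_2$ now gives

$$R_j^{1/3}\|l^j\|_{L_{3/2}(I_{3R_j})}\le C\varphi_j(Ap_j)^{1/3}(X_k+p_j)^{2/3}\le(CX_k+C_A)\varphi_j .$$

Thus $\Pi_j\le(CX_k+C_A)\varphi_j$, and consequently

$$\alpha_j\le(CA^{-1}X_k+C_A)\,sk\varphi_k,\qquad\beta_j\le(CA^{-\kappa}X_k+C_A)\,s^{1/2+\kappa}j^{\kappa-1}k\varphi_k .$$

The indices $j<j_0$ contribute at most $C_As^{1/2+\kappa}$ to (22). Since $sk\le S$ and $k\varphi_k\ge\varphi_1$, we arrive at

$$\omega(l^k,s)\le\omega(l^0,s)+(CA^{-\kappa}X_k+C_A)(sk)^{1/2+\kappa}k^{1/2}\varphi_k.\tag{23}$$

*Step 4. Conclusion.* Take $s=S/k$ in (23) and use (7). After enlarging $C_A$, we have $\omega_k\le(C_2A^{-\kappa}X_k+C_A)\varphi_k$ for all $k$. Combining this with (20) and $\varphi_{\lceil k/2\rceil}\le2\varphi_k$, we get

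$$X_k\le\big(\tfrac14+(2C_1+1)C_2A^{-\kappa}\big)X_k+C_A .$$

Choose $A$ so that the coefficient of $X_k$ is at most $1/2$. Then $X_k$ is bounded. Estimate (17) follows from (5) and (10), and (19) follows from (23).

For $k\le i\le2k$, (13) gives

$$\|l^i-l^k\|\lesssim\omega(l^i,1/k)+\omega(l^k,1/k)+k^{1/2}\|l^i-l^k\|_*\lesssim k^{1/2}\varphi_k .$$

If the integral in the statement is finite, summation over $k,2k,4k,\dots$ shows that $l^k$ converges in $L_2(\Gamma_K)$ with the bound (18). Its limit is $\lambda$ by (17). Then (3) gives $\lambda=(\lambda+ru_n)^+$. Hence both partial derivatives of the convex-concave functional $M$ vanish at $(u,\lambda)$, and this pair is a saddle point. □

**Theorem 7.** *Let $l^0\in H^{1/2}(\Gamma_K)$, and let $u\in[H^{1+\gamma}(\Omega_{R_0})]^2$ for some $\gamma>0$ and $R_0>0$. Then the following bounds hold.*

| Range | $\lVert u^k-u\rVert_{H^1}$ | $\lVert l^k-\lambda\rVert$ |
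|---|---|---|
| $0<\gamma<1$ | $O(k^{-\gamma})$ | $O(k^{1/2-\gamma})$ if $\gamma>1/2$ |
| $\gamma=1$ | $O(k^{-1}\log k)$ | $O(k^{-1/2}\log k)$ |
| $\gamma>1$ | $O(k^{-1})$ | $O(k^{-1/2})$ |

**Proof.** The last term on the left of (7) is $O(h)$.

For $\gamma<1$, the embedding $H^\gamma\subset L_{2/(1-\gamma)}$ gives $\|\nabla u\|_{\Omega_R}\lesssim R^\gamma$. For $\gamma=1$, the inequality $\|f\|_{L_p}\lesssim p^{1/2}\|f\|_{H^1}$ with $p=\log(1/R)$ gives $\|\nabla u\|_{\Omega_R}\lesssim R(\log(1/R))^{1/2}$ for small $R$. Take $g=0$ and sum over dyadic annuli. The first term in (7) is then $O(h^\gamma)$ for $\gamma<1$ and $O(h\log(e/h))$ for $\gamma=1$.

The term with $T$ obeys the same bounds. This is immediate for $\gamma\le1/2$. For $1/2<\gamma\le1$ we have $T=\sigma(u)n$ near the ends in the sense of traces, and the scaled trace inequality gives

$$h^{1/2}\|T\|_{\Gamma_{P,h}}\lesssim\|\nabla u\|_{\Omega_h}+h^\gamma .$$

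For $\gamma>1$, $\nabla u$ is Hölder continuous and $T$ is bounded near the ends. Choosing $g$ with $\nabla g(P_i)=\nabla u(P_i)$, $i=0,1$, we see that $Ch$ is a majorant. In each case the assertion follows from Theorem 6. □

If the ends are out of contact, the logarithm disappears and orders above one are attained.

**Theorem 8.** *Let $l^0\in H^1(\Gamma_K)$, and let $w\ge c_0>0$ almost everywhere near $P_0$ and $P_1$. Suppose that $\lambda\in H^\nu(\Gamma_K)$ and $u_n\in H^{1+\nu}_{\rm loc}(\Gamma_K)$, where $1/2\le\nu<1$; this holds if $u\in[H^{3/2+\nu}(\Omega)]^2$. Then*

$$\|u^k-u\|_{H^1}\le Ck^{-\nu-1/2},\qquad\|l^k-\lambda\|\le Ck^{-\nu}.$$

**Proof.** Put $e^k=l^k-\lambda$ and $z^k=u^k-u$. By Theorem 1 with $\mu=\lambda$, the norms $\|e^k\|$ are bounded, $\sum E_k^2<\infty$, and $z^k\to0$ in $H^1$.

Fix a small $R$ with $w\ge c_0$ on $I_R$. Then $\lambda=0$ on $I_R$. By Theorem 4, the traces $u_n^k$ are bounded in $H^{(1+\kappa)/2}(I_R)$, so they converge to $-w$ uniformly on $I_R$. Each $l^k$ is bounded on $I_R$. Hence (6) shows that $l^k=0$ on $I_R$ for all $k\ge k_0$, with some $k_0$. We extend these multipliers and $\lambda$ by zero to $\mathbb R$.

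Let $\eta=\eta_{R/2}$ and $0<s\le s_0=R/16$. Multiply (21) by $\eta^2$, integrate, and apply Theorem 3. Summation over $j$ gives

$$\omega(l^k,s)^2\lesssim ks^2,\qquad k\ge k_0.\tag{24}$$

Next, (5) and (13) give

$$\|e^j\|\lesssim\omega(l^j,h)+h^\nu+h^{-1/2}E_j.\tag{25}$$

Insert this into (9) with $\mu=\lambda$, and fix $S$ as in Step 1 above. For large $k$,

$$E_k\le\tfrac18E_j+Cj^{-1/2}\big(\omega(l^j,S/j)+j^{-\nu}\big),\qquad j=\lceil k/2\rceil.\tag{26}$$

If $\nu=1/2$, then (24) and (26) give $E_k\lesssim1/k$ by induction. The theorem follows in this case from (10), (24) and (25).

Let $\nu>1/2$, and increase $k_0$ so that $S/k_0\le s_0$. Let $Z_k\ge1$ be the least number such that

$$E_j\le Z_kj^{-\nu-1/2},\qquad\omega(l^j,s)\le Z_ks^\nu\qquad(k_0\le j\le k,\ 0<s\le S/j).$$

It is finite by (24). On $\mathbb R$ we use the norm equivalence

$$\|\psi\|_{H^{t+\theta}}^2\simeq\|\psi\|_{H^t}^2+\int_0^{s_0}s^{-1-2\theta}\|D_s\psi\|_{H^t}^2\,ds,\qquad0<\theta<1.\tag{27}$$

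Let $k_0\le j\le k$. By (25), $\|e^j\|\lesssim Z_kj^{-\nu}$, and so $\|D_se^j\|_{\mathbb R}\lesssim Z_k\min(s,1/j)^\nu$. Since $1/2<\nu<1$, (27) and (10) give

$$\|e^j\|_{H^{1-\nu}}+\|z^j\|_{H^1}\lesssim Z_kj^{1-2\nu}.\tag{28}$$

We have $a(z^j,v)=-(e^j,v_n)$ on $W$, and $\eta=1$ on the support of $D_se^j$. Hence (12) with $f=z^j$ gives

$$\int D_se^j\,D_sz_n^j\,dx+c\|\eta D_sz_n^j\|_{H^{1/2}(\mathbb R)}^2\le Cs^2E_j^2.\tag{29}$$

In particular, $\|\eta D_sz_n^j\|_{H^{1/2}}\lesssim\|D_se^j\|_{H^{-1/2}}+sE_j$. Take $\zeta\in C_0^\infty(3R/4,1-3R/4)$ equal to $1$ on $[7R/8,1-7R/8]$. Then (27) with $\theta=3/2-\nu$ yields

$$\|\zeta z_n^j\|_{H^{2-\nu}}\lesssim\|e^j\|_{H^{1-\nu}}+\|z^j\|_{H^1}.\tag{30}$$

With $f=\zeta u_n\in H^{1+\nu}(\mathbb R)$, write

$$\int D_sl^j\,D_su_n^j=\int D_se^j\,D_sz_n^j+\int D_s\lambda\,D_s(\zeta z_n^j)+\int D_se^j\,D_sf+\int D_s\lambda\,D_sf .$$

The first integral on the right is at most $Cs^2E_j^2$ by (29). The next two are $O(s^2Z_kj^{1-2\nu})$ by Plancherel's theorem, (28) and (30).

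For the last integral, note that $\lambda$ is continuous and $f=0$ on the open set $\{\lambda>0\}$. The functions $(\lambda-t)^+$ have compact support in this set and tend to $\lambda$ weakly in $H^\nu$ as $t\downarrow0$. Since $f''\in H^{\nu-1}\subset H^{-\nu}$, we get $\langle f'',\lambda\rangle=0$. Now Plancherel's theorem and the inequality

$$\big|\,|e^{is\xi}-1|^2-s^2\xi^2\big|\lesssim|s\xi|^{2\nu+1}$$

show that the last integral is $O(s^{2\nu+1})$.

Integrate (21) and sum over $k_0<j\le k$, using (24) at $k_0$. For $s\le S/k$ we obtain

$$\omega(l^k,s)^2\lesssim s^2+s^2Z_kk^{2-2\nu}+ks^{2\nu+1}\lesssim Z_ks^{2\nu}.$$

Together with (26) and $2^{3/2}/8<1/2$, this gives $Z_k\le\frac12Z_k+CZ_k^{1/2}$. Thus $Z_k$ is bounded, and (10) and (25) complete the proof. □

## 3. Conclusion and discussion

Estimate (19) says that after $k$ steps the multiplier has not resolved scales much smaller than $1/k$. This leads to lower bounds that match Theorem 6.

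**Theorem 9.** *Let $l^0\in H^1(\Gamma_K)$, and let $Ch^\gamma$ be a majorant, $0<\gamma<1$. Suppose that near $P_0$ the pressure is a function with $\lambda(x)=(c_1+o(1))x^{\gamma-1}$ as $x\to0$, where $c_1>0$. Then, for all large $k$,*

$$ck^{-\gamma}\le\|u^k-u\|_{H^1}\le Ck^{-\gamma},\qquad c>0 .$$

*If $\gamma>1/2$, then also $ck^{1/2-\gamma}\le\|l^k-\lambda\|\le Ck^{1/2-\gamma}$.*

**Proof.** The upper bounds are given by Theorem 6. Choose $\psi\in C_0^\infty(0,1)$ with $\int\psi\,dx=0$ and $\int x^{\gamma-1}\psi\,dx\ne0$, and put $\psi_h(x)=\psi(x/h)$. For small $h$,

$$\|\psi_h\|_V\lesssim1,\qquad\|\psi_h\|\lesssim h^{1/2},\qquad|\langle\lambda,\psi_h\rangle|\ge ch^\gamma .$$

Subtracting from $l^k$ its mean over $(0,h)$ and using (19), we get

$$|(l^k,\psi_h)|\lesssim h^{1/2}\omega(l^k,h)\lesssim(hk)^{1+\kappa}\varphi_k,\qquad h\le1/k.\tag{31}$$

For $h=\theta/k$ this gives $|\langle\lambda-l^k,\psi_h\rangle|\ge(c\theta^\gamma-C\theta^{1+\kappa})k^{-\gamma}$. Fix $\theta$ so small that the bracket is positive. The first lower bound follows from (5), and the second from the Cauchy–Schwarz inequality. □

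Such pressures do occur. Take $\sigma=\varepsilon$, and label the ends so that $P_0\notin\overline{\Gamma}_O$. Let $\chi\ge0$ be a smooth radial cut-off with small support, equal to $1$ near $P_0$. For $\gamma>1/2$ put

$$\Phi=-\frac{\operatorname{Re}(x+iy)^{\gamma+1}}{\gamma(\gamma+1)},\qquad u=\chi\cdot\big(\Phi_x+y\Phi_{xy},\ -2\Phi_y+y\Phi_{yy}\big).$$

The field in parentheses is a classical Papkovich–Neuber solution. It satisfies $\operatorname{div}\varepsilon=0$, $\varepsilon_{12}=y\Phi_{xyy}$ and $\varepsilon_{22}=\Phi_{xx}+y\Phi_{yyy}$. On $\Gamma_K$ we thus have $u_n=0$, $\sigma_t(u)=0$ and $\lambda=\chi x^{\gamma-1}$.

The load $F=-\operatorname{div}\sigma(u)$ is bounded, $T=\sigma(u)n=O(\delta^{\gamma-1})$ belongs to $L_2$, and $m=\int\lambda\,dx>0$. So $u$ solves (1), and Theorem 9 applies for $1/2<\gamma<1$ and $l^0=0$. Since $u\in H^{1+\gamma'}$ for all $\gamma'<\gamma$, neither exponent in Theorem 7 can be increased in the range $1/2<\gamma<1$.

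The exponent $1$ is also optimal under the hypothesis $u\in H^2$ of [8]. Take the same example with $1<\gamma<1+\kappa$. Then $u\in H^2$ and $Ch$ is a majorant. Applying (31) with $h=\theta k^{-\kappa/(1+\kappa-\gamma)}$ and a small fixed $\theta$, we get

$$\|u^k-u\|_{H^1}\ge ck^{-\gamma\kappa/(1+\kappa-\gamma)} .$$

Since $\kappa$ does not depend on the loads, this order tends to $1$ as $\gamma\downarrow1$.

Some regularity of the moduli is necessary. Let $\Omega=(0,1)^2$, let $\Gamma_O$ be its right side, and take

$$\sigma=p(x)\varepsilon,\qquad p(x)=3+\sum_{j\ge1}j^{-2}\cos(2^j\pi x).$$

The function $p$ is continuous and positive, and it lies in no $H^s$ with $s>0$. The affine field $u=(0,-y)$ solves (1) with $F=0$ and $T=\sigma(u)n$. Here $w=0$ and $\lambda=p$.

Let $l^0=0$, and suppose that $\|u^k-u\|_{H^1}=O(k^{-\gamma})$ for some $\gamma\in(1/2,1)$. Taking the positive part does not increase the Slobodeckij norm of $V$, so (6) gives $\|l^k\|_V\lesssim k^{1-\gamma}$. Estimate (5) needs only bounded moduli and gives $\|l^k-p\|_*\lesssim k^{-\gamma}$. By interpolation,

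$$\|l^{2k}-l^k\|_{H^s}\lesssim k^{s+1/2-\gamma},\qquad0<s<\gamma-\tfrac12 .$$

Dyadic summation yields $p\in H^s$, a contradiction. Thus, with merely bounded or even continuous moduli, smoothness of the solution guarantees no order above $1/2$.

All the estimates concern exactly solved auxiliary problems, and their constants depend on $r$. We do not know whether the logarithm in Theorem 7 is needed when $u\in H^2$ and the contact reaches an end of $\Gamma_K$.
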